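\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\la}{\lambda}
\newcommand{\vp}{{\mathbf p}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Real Slow Spectrum and Bounds on the Rate of Convergence for Non-Monotone Markov Chains with Bounded Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} We consider Markov chains on an interval of integers with bounded jumps and bounded constant or periodic intensities, in which neighbouring states communicate uniformly. Reversibility, monotonicity and total positivity are not assumed. We prove that there is a threshold, independent of the number of states, such that all modes of a finite chain which decay more slowly are real and simple and obey Sturm's oscillation theorem. Below this threshold the two-sided bounds of the logarithmic norm method hold with signed column sums, whatever the signs of the entries of the reduced intensity matrix. The resulting convergence bound extends to countable chains, including $M^X_t/M^X_t/1$ queues. Examples show that neither the threshold nor the communication condition can be dropped.

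\bigskip

{\bf Keywords:} non-reversible Markov chains, periodic intensities, rate of convergence, oscillation theorem, non-negative band matrices, logarithmic norm

\section{Introduction}

This paper is concerned with the speed at which a Markov chain with bounded jumps forgets its initial state, when the chain is neither reversible nor stochastically monotone.

Let $X(t)$ be a continuous-time Markov chain on $\{0,1,\dots,N\}$, $1\le N\le\infty$, with intensity matrix $Q(t)=(q_{ij}(t))$ and transition matrices $P(s,t)$. The row vector of state probabilities solves the forward Kolmogorov system $\vp'(t)=\vp(t)Q(t)$. A bar denotes the mean over $[0,1]$, and $\|\cdot\|$ is the $l_1$-norm. We make two assumptions.
\begin{enumerate}[(A)]
\item The intensities are measurable and $1$-periodic (possibly constant), $q_{ij}(t)=0$ for $|i-j|>R$, and $\sum_{j\ne i}q_{ij}(t)\le L$.
\item There are $m\ge1$ and $q>0$ such that, whenever $|i-j|=1$, the state $j$ can be reached from $i$ by at most $m$ transitions, each of mean intensity at least $q$.
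\end{enumerate}

The main examples are the $M^X_t/M^X_t/1$ queues of classes (iii) and (iv) in \cite{Three,ZSS}. In both, a group of $k\le i$ customers is served with intensity $q_{i,i-k}(t)=b_k(t)$. Take $N=\infty$. In class (iii) customers arrive singly with intensities $\la_i(t)$, and (B) holds if all $\bar\la_i\ge q$ and some $\bar b_k\ge q$. In class (iv) groups arrive with intensities $q_{i,i+k}(t)=a_k(t)$. Here (B) holds if the sets $\{k:\bar a_k\ge q\}$ and $\{k:\bar b_k\ge q\}$ are non-empty and their union has greatest common divisor $1$.

A row vector $l$ with zero sum is determined by its {\it tails} $u_n=\sum_{i\ge n}l_i$, $n\ge1$, and for a column vector $f$ we have
\begin{equation}
lf=\sum_{n\ge1}u_n(f_n-f_{n-1}).\label{parts}
\end{equation}
The tails of the difference of two solutions of the forward system satisfy
\begin{equation}
u'(t)=B^*(t)u(t),\label{red}
\end{equation}
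where $B^*(t)=(b^*_{ij}(t))$ is Zeifman's transformed reduced intensity matrix. Given non-zero numbers $d_1,d_2,\dots$, put $V_0=0$, $V_j=d_1+\dots+d_j$. By (\ref{parts}), the weighted column sums of $-B^*(t)$ are
\begin{equation}
\alpha_j(t)=-\sum_i\frac{d_i}{d_j}\,b^*_{ij}(t)=-\frac{(Q(t)V)_j-(Q(t)V)_{j-1}}{d_j}.\label{alpha}
\end{equation}

If $B^*(t)$ is essentially non-negative, that is, if the chain is stochastically monotone, then for positive $d_j$ the logarithmic norm places the rate of convergence between the means of $\inf_j\alpha_j(t)$ and $\sup_j\alpha_j(t)$, see \cite{GZ,Three}. For homogeneous birth-death processes this is the variational formula for the spectral gap, see \cite{Chen}. Group service usually destroys monotonicity, and the logarithmic norm then replaces the off-diagonal entries by their absolute values. The method of differential inequalities \cite{Three,ZSS} keeps the signs and uses separate weights for each sign pattern of $u(t)$. Its conclusion can fail when $u(t)$ keeps changing sign, as Remark~\ref{counter} shows. This raises the question whether a slowly decaying solution of (\ref{red}) can oscillate in time at all.

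The spectrum is known to be real under special structure. This is so for birth-death \cite{KM} and other reversible chains, for chains similar to them \cite{CP}, and for totally non-negative matrices \cite{GK}, including the banded chains with positive bidiagonal factorizations of \cite{BFM,Manas}. For banded Toeplitz matrices the limiting spectrum can be read off the symbol \cite{SchS,ShS}. None of this applies to a general chain satisfying (A) and (B), whose spectrum need not be real.

We show that the slow part of the spectrum needs no such structure. Under (A) and (B) there is $\beta_0>0$, depending on $R,L,m,q$ but not on $N<\infty$, such that all Floquet multipliers of (\ref{red}) of modulus at least $e^{-\beta_0}$ are positive and simple. The solution belonging to the $k$-th of them has exactly $k-1$ sign changes at every instant. Consequently the bounds known for monotone chains hold without monotonicity, with the signed sums (\ref{alpha}) and a single sequence of positive weights, as long as the rate is at most $\beta_0$ (Theorem~\ref{finite}). The convergence bound extends to $N=\infty$ (Theorem~\ref{countable}).

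These results come from a theorem on stochastic matrices (Theorem~\ref{main}). It also adds to Perron--Frobenius theory: for a non-negative band matrix with bounded entries and with entries next to the diagonal bounded below, all eigenvalues in a neighbourhood of the Perron root are real and simple, and the neighbourhood does not shrink with the order of the matrix. The thresholds given by the proof are small, and we do not optimize them. Non-periodic intensities are not treated.

The proof reduces the eigenvalue problem exactly to a three-term recurrence. It borrows four known ideas: contraction of entrance distributions, as for random walks on a strip \cite{BG}; the geometric resolvent identity of localization theory \cite{FS}; the deduction of Weierstrass preparation from Weierstrass division; and the inertia theorem \cite{OS}. In each case we give the argument in the form needed here. Every lemma, theorem and corollary is stated directly after its proof.

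\section{Flux form of the reduced transition matrix}

In this section and the next, $P$ is a stochastic matrix on $\{0,\dots,N\}$, $1\le N<\infty$. We assume that for some $\kappa>0$, $\Lambda>0$ and $0<\theta<1$,
\begin{equation}
\begin{aligned}
P(i,j)&\ge\kappa, && |i-j|\le1,\\
P(i,j)&\le\Lambda\theta^{|i-j|}\,P(i,i\pm1)\cdots P(j\mp1,j), && i\ne j,
\end{aligned}\label{H}
\end{equation}
where the product runs over the unit steps from $i$ to $j$. Given the first line, the second holds if $P(i,j)\le\Lambda(\theta\kappa)^{|i-j|}$, and so, with a suitable $\Lambda$, for matrices of a given band width. The positive constants $c,C,\delta,x_0$ depend only on $\kappa,\Lambda,\theta$, and $c,C$ may change from line to line. We write $|\cdot|$ for the Euclidean norm and the associated operator norm.

Let $\pi$ be the stationary distribution, $F(i,j)=\pi_iP(i,j)$, $s_i=\frac12\log\pi_i$, and let $\varrho(i,j)$ be the total variation of the sequence $s$ between $i$ and $j$. Since $\pi_j\ge\pi_iP(i,j)$, for $|i-j|=1$ we have $|s_i-s_j|\le\frac12\log(1/\kappa)$ and
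$$P(i,j)\le\min(1,\pi_j/\pi_i)=e^{s_j-s_i-\varrho(i,j)}.$$
Thus (\ref{H}) gives
\begin{equation}
F(i,j)\le\Lambda\theta^{|i-j|}e^{s_i+s_j-\varrho(i,j)},\qquad i\ne j.\label{F}
\end{equation}
The reversed matrix $P^*(i,j)=F(j,i)/\pi_i$ satisfies (\ref{H}) with $\kappa^2,\Lambda,\theta$.

\medskip

For a real function $f$ on the states define the increments and the fluxes
$$g_n=f_n-f_{n-1},\qquad \varphi_n=\sum_{i<n}\pi_i(Pf-f)_i,\qquad 1\le n\le N,$$
and put $\varphi_0=\varphi_{N+1}=0$. The $i$-th row sum and the $i$-th column sum of $F$ both equal $\pi_i$. Hence the flows across a cut in the two directions are equal, and
$$\varphi_n=\sum_{i<n\le j}F(i,j)(f_j-f_{n-1})+\sum_{j<n\le i}F(i,j)(f_{n-1}-f_j).$$
So $\varphi=\Phi g$, where
\begin{equation}
\Phi(n,k)=\sum_{i<n,\ j\ge k}F(i,j)\quad(k\ge n),\qquad
\Phi(n,k)=\sum_{i\ge n,\ j<k}F(i,j)\quad(k\le n).\label{Phi}
\end{equation}
The same construction for $P^*$ gives $\Phi^T$. Summation by parts yields
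\begin{equation}
\ip{g}{\Phi g}={\cal E}(f):=\frac12\sum_{i,j}F(i,j)(f_i-f_j)^2\ge\frac\kappa2\sum_n\pi_ng_n^2,\label{energy}
\end{equation}
so $\Phi$ is invertible. The increments of $f-Pf$ form the vector $\Delta\varphi$, where
\begin{equation}
(\Delta\varphi)_n=\frac{\varphi_n-\varphi_{n-1}}{\pi_{n-1}}-\frac{\varphi_{n+1}-\varphi_n}{\pi_n},\qquad
\ip{\varphi}{\Delta\varphi}=\sum_{i=0}^N\frac{(\varphi_{i+1}-\varphi_i)^2}{\pi_i}.\label{Delta}
\end{equation}
The matrix $\Delta$ is symmetric. By (\ref{parts}), if $l$ has zero sum and tails $u$, then $lP$ has tails $(I-\Phi^T\Delta)u$.

Put $\Pi=\diag(\pi_1,\dots,\pi_N)$ and
$$M=\Pi^{-1/2}\Phi^T\Pi^{-1/2},\qquad K=M^{-1},\qquad H=\Pi^{1/2}\Delta\Pi^{1/2}.$$
The matrix $H$ is symmetric and tridiagonal, with bounded entries and with $H(n,n+1)\le-\sqrt\kappa$. Its eigenvalues $0<\nu_1<\dots<\nu_N$ are the decay rates of the birth-death process with stationary distribution $\pi$ and unit death intensities, because for that process the flux matrix is $\Pi$. In particular,
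\begin{equation}
\nu_1\operatorname{Var}_\pi f\le\sum_n\pi_n(f_n-f_{n-1})^2.\label{poincare}
\end{equation}

If $n$ and $k$ lie between $i$ and $j$, then $s_i+s_j-\varrho(i,j)\le s_n+s_k-\varrho(n,k)$. Therefore (\ref{F}) and (\ref{Phi}) give the first bound in (\ref{basic}) below, and $|M|\le C$. Given a real vector $v$, choose $f$ with $\varphi=\Pi^{1/2}v$. Then $v=M^T\Pi^{1/2}g$, and $\ip{v}{Kv}={\cal E}(f)\ge c|v|^2$ by (\ref{energy}). Finally, the Cauchy--Schwarz inequality and $P(i,i)\ge\kappa$ give
$$\ip{v}{Hv}=\sum_i\pi_i(Pf-f)_i^2\le2(1-\kappa){\cal E}(f).$$
We collect these facts.

\begin{lemma}\label{flux}
In the coordinates $\Pi^{-1/2}u$, the map $l\mapsto lP$ on vectors with zero sum has the matrix $I-MH$. For all $n,k$ and all real $v$,
\begin{equation}
|M(n,k)|\le C\theta^{|n-k|}e^{-\varrho(n,k)},\quad
\ip{v}{Kv}\ge c|v|^2,\quad \ip{v}{Hv}\le2(1-\kappa)\ip{v}{Kv}.\label{basic}
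\end{equation}
\end{lemma}

\medskip

Our next aim is to show that the entries of $K$ decay away from the diagonal. Fix $k$, and let $f$ have the increments $g_n=\Phi^{-1}(n,k)$. Then $\varphi$ is the $k$-th unit vector, so $Pf=f$ outside $\{k-1,k\}$. By the maximum principle the oscillation of $f$ equals $|g_k|$. By (\ref{energy}), $g_k={\cal E}(f)\ge\kappa\pi_kg_k^2/2$, so $0<g_k\le2/(\kappa\pi_k)$.

Let $k\le j\le y$, and let $h_y(r)$ be the probability that the chain started at $y$ first visits $[0,j]$ at the point $j-r$. Then $f_y=\sum_{r\ge0}h_y(r)f_{j-r}$. For $y,i>j$ let $\Gamma(y,i)$ be the expected number of visits to $i$ before that time. We have
$$\Gamma(y,i-1)\ge\Gamma(y,i)P(i,i-1)\quad(i>j+1),\qquad h_y(0)\ge\Gamma(y,j+1)P(j+1,j).$$
Hence $\Gamma(y,i)P(i,i-1)\cdots P(j+1,j)\le h_y(0)$, and (\ref{H}) gives
$$h_y(r)=\sum_{i>j}\Gamma(y,i)P(i,j-r)\le C\theta^rh_y(0).$$
Summing over $r$ we get $h_y(0)\ge c$, and also $h_y(r)\le C\theta^r$. Both bounds hold trivially for $y=j$.

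Let $\omega_j$ be the oscillation of $f$ on $[j,N]$. For $j\ge k$ and suitable $y,y'\ge j$,
$$\omega_j=f_y-f_{y'}\le\sum_{(r,r')\ne(0,0)}h_y(r)h_{y'}(r')\,\omega_{j-\max(r,r')}.$$
The coefficients have sum at most $1-c^2$ and uniform exponential tails. So we can fix $\delta>0$ such that their sum stays below $1$ after multiplication by $e^{\delta\max(r,r')}$. We also require $\theta\le e^{-2\delta}$. The maximum of $e^{\delta(j-k)}\omega_j$ over $0\le j\le N$ then cannot be attained at $j\ge k$, so it is at most $\omega_0=g_k$. Since $|g_n|\le\omega_{n-1}$, we obtain
$$|\Phi^{-1}(n,k)|\le Ce^{-\delta|n-k|}/\pi_k$$
for $n\ge k$, and by reflection for all $n$. Applying this to $P^*$ gives the same bound with $\pi_n$ in place of $\pi_k$. Together they give
\begin{equation}
|K(n,k)|\le Ce^{-|s_n-s_k|-\delta|n-k|}.\label{weak}
\end{equation}

\smallskip

The bound (\ref{weak}) ignores the peaks and valleys of $\pi$ between $n$ and $k$, and we need to gain a factor from each of them. Extend $s$ to $\mathbb Z$ by constants on both sides, and put $r(i,j)=\varrho(i,j)+\delta|i-j|$. Let $\ell$ be a positive integer, chosen below. Let $\tau$ be a non-decreasing sequence, linear between consecutive points of $\ell\mathbb Z$, with
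$$\tau_{j+\ell}-\tau_j=|s_{j+\ell}-s_j|,\qquad j\in\ell\mathbb Z.$$
Fix $k$, put $\eta(j)=|\tau_j-\tau_k|+\delta|j-k|/2$, and consider
$$Y=\sup\left\{|K(n,k)|\,e^{\eta(j)-r(n,j)}:\ 1\le n\le N,\ j\in\ell\mathbb Z\right\}>0.$$
For consecutive $j,j'\in\ell\mathbb Z$ we have $|\eta(j)-\eta(j')|<r(j,j')$. So if $|n-j|\ge\ell$, moving $j$ by $\ell$ towards $n$ increases the exponent. The supremum is therefore attained at a pair with $|n-j|<\ell$.

Suppose that $k\ge j':=j+\ell$ for this pair. Let $\chi$ be the projection onto the coordinates $\ge j'$. As $n<j'\le k$, the identity $K\chi-\chi K=K(\chi M-M\chi)K$ gives
$$|K(n,k)|\le\sum|K(n,i)|\,|M(i,i')|\,|K(i',k)|,$$
where the sum is over the pairs in which exactly one of $i,i'$ is at least $j'$. By (\ref{weak}), (\ref{basic}) and the definition of $Y$,
\begin{align*}
|K(n,i)|&\le Ce^{-|s_j-s_{j'}|-\delta\ell+r(n,j)+r(i,j')},\\
|M(i,i')|&\le Ce^{-r(i,j')-r(i',j')-\delta|i-i'|},\\
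|K(i',k)|&\le Ye^{-\eta(j')+r(i',j')}.
\end{align*}
Since $\eta(j)=\eta(j')+|s_j-s_{j'}|+\delta\ell/2$, it follows that $Y\le C_1e^{-\delta\ell/2}Y$, where $C_1$ does not depend on $\ell$. Fix $\ell$ so that $C_1e^{-\delta\ell/2}<1$. This excludes $k\ge j+\ell$, and $k\le j-\ell$ is excluded in the same way. Thus $|k-j|<\ell$, and $Y\le C$ by (\ref{weak}).

Both $s$ and $\tau$ have bounded increments, and every integer is within $\ell$ of $\ell\mathbb Z$. We have therefore proved the following.

\begin{lemma}\label{decay}
There is a non-decreasing sequence $\tau$ with increments at most $C$ such that, for all $n,k$,
$$|s_n-s_k|\le|\tau_n-\tau_k|+C,\qquad |K(n,k)|\le Ce^{-|\tau_n-\tau_k|-\delta|n-k|/2}.$$
\end{lemma}

\section{Reality and oscillation of the slow modes}

We now divide by $H$ with a tridiagonal remainder. For real $N\times N$ matrices put
$$\|Z\|_*=\max_n\sum_k|Z(n,k)|\,e^{|\tau_n-\tau_k|+\delta|n-k|/4}.$$
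This norm is submultiplicative, and $|Z|\le C\|Z\|_*$ by the Schur test. By Lemma~\ref{decay}, $\|K\|_*+\|H\|_*\le C$.

Let $S(j,k)$ be the sum of $\pi_i$ over $\min(j,k)\le i<\max(j,k)$. Summing the first formula in (\ref{Delta}) twice, we see that
$$\varphi_k+\sum_{j\text{ strictly between }n\text{ and }k}S(j,k)(\Delta\varphi)_j$$
equals $\varphi_n+S(n,k)(\varphi_{n+1}-\varphi_n)/\pi_n$ for $k\ge n$, and equals $\varphi_n-S(n,k)(\varphi_n-\varphi_{n-1})/\pi_{n-1}$ for $k\le n$. Define a linear map $Z\mapsto E[Z]$ by
$$E[Z](n,j)=-\sum_{k:\ j\text{ strictly between }n\text{ and }k}Z(n,k)\,\frac{S(j,k)}{\sqrt{\pi_j\pi_k}}.$$
Taking $\varphi=\Pi^{1/2}v$, we find that the $n$-th coordinate of $(Z-E[Z]H)v$ depends only on $v_{n-1},v_n,v_{n+1}$. In other words, $Z-E[Z]H$ is tridiagonal.

By Lemma~\ref{decay}, for $i$ between $j$ and $k$,
$$\pi_i/\sqrt{\pi_j\pi_k}=e^{(s_i-s_j)+(s_i-s_k)}\le Ce^{|\tau_j-\tau_k|}.$$
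As $\tau$ is monotone, $|\tau_n-\tau_j|+|\tau_j-\tau_k|=|\tau_n-\tau_k|$ for $j$ between $n$ and $k$. Hence
\begin{equation}
\|E[Z]\|_*\le C\|Z\|_*\sum_{p\ge1}pe^{-\delta p/4}\le C\|Z\|_*.\label{division}
\end{equation}

Let $0\le x\le x_0$, where $x_0$ is small and will be decreased finitely many times. By (\ref{division}) and the contraction principle, the linear equation
$$Z=K+xE[Z]K$$
has a solution with $\|Z-K\|_*\le Cx$. Put $E=E[Z]$ and $U=Z-EH$. Then $U$ is tridiagonal, $\|U\|_*+\|E\|_*\le C$, and
\begin{equation}
(I+xE)(H-xK)=H+xEH-xZ=H-xU.\label{prep}
\end{equation}

The entries of $H-xU$ in positions $(n,n+1)$ and $(n+1,n)$ are at most $-\sqrt\kappa/2$, and their ratio is $1+O(x)$. Choose $w_n>0$ so that $(w_{n+1}/w_n)^2$ equals this ratio, and put
$$W=\diag(w_1,\dots,w_N),\qquad J=W(H-xU)W^{-1},\qquad G=WZW^{-1}.$$
Then $J$ is symmetric. Since $|w_n/w_k-1|\le Cx|n-k|e^{Cx|n-k|}$, we have $|WYW^{-1}-Y|\le Cx\|Y\|_*$ for every matrix $Y$. Also $Z=(I+xE)K$, so (\ref{prep}) says that $Z(MH-xI)=H-xU$. This gives the reduction.

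\begin{lemma}\label{jacobi}
For each $x\in[0,x_0]$ there are a positive diagonal matrix $W$ with $|w_{n+1}/w_n-1|\le Cx$, a real matrix $G$, and a real symmetric tridiagonal matrix $J$ with $J(n,n+1)\le-\sqrt\kappa/2$, such that
\begin{equation}
W(MH-xI)W^{-1}=G^{-1}J,\qquad |G-K|+|J-H|\le Cx.\label{factor}
\end{equation}
In particular, $\re\ip{v}{Gv}\ge c|v|^2$ for all complex $v$.
\end{lemma}

\medskip

Let $z_1,\dots,z_N$ be the eigenvalues of $MH$, counted with multiplicity and arranged by non-decreasing real part. By Lemma~\ref{flux} they are the non-zero eigenvalues of $I-P$, so $0<\re z_k\le2$. We draw three conclusions from Lemma~\ref{jacobi}.

\smallskip

{\it Reality and sign changes.} If $Jv={\rm i}yGv$ with real $y$ and $v\ne0$, then $0=\im\ip{v}{Jv}=y\re\ip{v}{Gv}$, so $y=0$. If $Jv=0$ and $G^{-1}Jv'=v$, then $\ip{v}{Gv}=\ip{v}{Jv'}=0$, so $v=0$. Thus the only possible eigenvalue of $G^{-1}J$ on the imaginary axis is $0$, with algebraic multiplicity $\dim\ker J$. The same holds with $(1-t)G+tI$, $0\le t\le1$, in place of $G$. By continuity, $G^{-1}J$ and $J$ have equally many eigenvalues in the open left half-plane.

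Recall Sturm's theorem for a symmetric tridiagonal matrix with negative entries next to the diagonal \cite{GK}. Its eigenvalues are simple, the eigenvector of the $k$-th smallest has exactly $k-1$ sign changes (zeros being discarded), and the first eigenvector has no zero entries.

Suppose that $\re z_k\le x_0$, and take $x=\re z_k$. Then $z_k-x$ is an eigenvalue of $G^{-1}J$ on the imaginary axis. So $z_k=x$, this eigenvalue is simple, and $0$ is the $k$-th smallest eigenvalue of $J$. If $u$ is the vector of tails of the corresponding left eigenvector of $P$, then $v=W\Pi^{-1/2}u$ spans $\ker J$. Hence $u$ has exactly $k-1$ sign changes. For $k=1$ we may take $v>0$. The equation $Jv=0$ then gives $v_{n\pm1}\le Cv_n$, and so $u_{n\pm1}\le Cu_n$.

\smallskip

{\it Size of the eigenvalues.} If $x=\re z_k\le x_0$, the $k$-th eigenvalue of $J$ is $0$, so $\nu_k\le|J-H|\le C\re z_k$. If $\re z_k>x_0$, the same bound follows from $|H|\le C$.

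Conversely, the off-diagonal entries of $J$ are, up to sign, geometric means of those of $H-xU$. They differ from the arithmetic means by $O(x^2)$. So for real $v$ in the span of the first $k$ eigenvectors of $H$, (\ref{prep}) and (\ref{basic}) give
$$\ip{v}{Jv}\le\ip{v}{(I+xE)(H-xK)v}+Cx^2|v|^2\le(2\nu_k-cx)|v|^2.$$
If $x=3\nu_k/c\le x_0$, then $J$ has at least $k$ negative eigenvalues, and $\re z_k<3\nu_k/c$. Otherwise $\re z_k\le2\le C\nu_k$.

\smallskip

{\it A Lyapunov function.} Let $0<x\le\min(x_0,\re z_1)$. Then $J$ is positive semidefinite and $\nu_1\ge cx$. Let $l(t)=l(0)P^t$ have zero sum and tails $u(t)$, and put $v_t=(1-x)^{-t}W\Pi^{-1/2}u(t)$. By (\ref{factor}), $v_{t+1}=v_t-y_t$, where $(1-x)Gy_t=Jv_t$. Using (\ref{basic}) we get
\begin{align*}
\ip{v_{t+1}}{Jv_{t+1}}-\ip{v_t}{Jv_t}&=\ip{y_t}{Jy_t}-2(1-x)\ip{y_t}{Gy_t}\\
&\le-2\kappa\ip{y_t}{Ky_t}+Cx|y_t|^2\le-c|y_t|^2.
\end{align*}
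Hence $\sum_t|y_t|^2\le C\ip{v_0}{Jv_0}$ and $|v_t|^2\le2|v_0|^2+Ct\ip{v_0}{Jv_0}$. Since $|J-H|\le Cx$ and $x|v|^2\le C\ip{v}{Hv}$, it follows that
\begin{equation}
\ip{v_t}{Hv_t}\le\ip{v_0}{Jv_0}+Cx|v_t|^2\le C(1+xt)\ip{v_0}{Hv_0}.\label{lyap}
\end{equation}

Put $w_0=w_1$, $w_{N+1}=w_N$ and $\|l\|_w^2=\sum_iw_i^2l_i^2/\pi_i$. For $v=W\Pi^{-1/2}u$, formula (\ref{Delta}) gives
$$\ip{v}{Hv}=\sum_{i=0}^N\frac{\left(w_il_i+(w_i-w_{i+1})u_{i+1}\right)^2}{\pi_i}.$$
So $\ip{v}{Hv}^{1/2}$ differs from $\|l\|_w$ by at most $Cx|v|\le C\sqrt x\,\ip{v}{Hv}^{1/2}$, and (\ref{lyap}) becomes
$$\|l(t)\|_w\le C\sqrt{1+xt}\,(1-x)^t\|l(0)\|_w.$$

It remains to remove the weights. By (\ref{poincare}), $\operatorname{Var}_\pi f\le Cx\,\pi(f^2)$ for $f=w$ and for $f=1/w$. By Chebyshev's inequality there is a state $j$ at which both $w_j^2\ge\pi(w^2)/4$ and $w_j^{-2}\ge\pi(w^{-2})/4$. Normalize $W$ by $\pi(w^2)=1$. Then $\pi(w^{-2})\le16$, so $\|l\|\le4\|l\|_w$. Moreover $w_i^2\le1/\pi_i$. If $l(0)$ is the unit mass at $i$ minus $\pi$, this gives $\|l(0)\|_w\le w_i/\sqrt{\pi_i}+1\le2/\pi_i$.

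We have arrived at the main result.

\begin{theorem}\label{main}
Let a finite stochastic matrix $P$ satisfy (\ref{H}), and let $z_1,\dots,z_N$ be the non-zero eigenvalues of $I-P$, arranged by non-decreasing real part. There are $x_0,c,C>0$, depending only on $\kappa,\Lambda,\theta$, with the following properties.
\begin{enumerate}[(a)]
\item If $\re z_k\le x_0$, then $z_k$ is real and algebraically simple.
\item In that case the tails $u_1,\dots,u_N$ of its left eigenvector change sign exactly $k-1$ times. For $k=1$ they can be taken strictly positive, and then $u_{n\pm1}\le Cu_n$.
\item For every $k$, $c\nu_k\le\re z_k\le C\nu_k$.
\item For $0<x\le\min(x_0,\re z_1)$, every state $i$ and $t=0,1,\dots$,
$$\|P^t(i,\cdot)-\pi\|\le\frac{C}{\pi_i}\sqrt{1+xt}\,(1-x)^t.$$
\end{enumerate}
\end{theorem}

Part (c) counts the slow modes. For example, if $P$ is doubly stochastic, then $\nu_k$ is of order $(k/N)^2$, and for large $N$ part (a) covers a fixed positive fraction of the spectrum.

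\medskip

Stochasticity is not essential. Let $A$ be an essentially non-negative matrix with $A(i,j)=0$ for $|i-j|>R$, $|A(i,j)|\le L$ and $A(i,i\pm1)\ge\kappa$. After adding $(L+\kappa)I$ we may assume $A(i,i)\ge\kappa$. The Perron root $\rho$ lies between $\kappa$ and a constant depending on $R,L,\kappa$, and the Perron vector $h$ satisfies $h_{i\pm1}\le\rho h_i/\kappa$. So the stochastic band matrix $A(i,j)h_j/(\rho h_i)$ satisfies (\ref{H}), and Theorem~\ref{main} applies to it.

\begin{corollary}
For every such matrix $A$, of any order, all eigenvalues whose real part is within $\varepsilon(R,L,\kappa)>0$ of the largest one are real and algebraically simple.
\end{corollary}

\medskip

Lemma~\ref{jacobi} also controls the resolvent ${\cal R}=(\la I-P)^{-1}$. Let $\la=1-x-{\rm i}y$ with $0\le x\le x_0$ and $y\ne0$. In the coordinates $W\Pi^{-1/2}u$ the map $l\mapsto l{\cal R}$ is $(J-{\rm i}yG)^{-1}G$, and its norm is at most $C/|y|$ because $|\im\ip{v}{(J-{\rm i}yG)v}|\ge c|y||v|^2$. Let $l$ be the $i$-th row of $P-I$. By (\ref{F}) its tails satisfy $|u_n|\le C\theta^{|n-i|}\sqrt{\pi_n/\pi_i}$, so $|W\Pi^{-1/2}u|\le Cw_i/\sqrt{\pi_i}$. Hence $|(l{\cal R})_j|\le C^{1+|i-j|}/|y|$. As $(\la-1){\cal R}=I+(P-I){\cal R}$, this bounds ${\cal R}(i,j)$ independently of $N$.

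An infinite matrix satisfying (\ref{H}) can be truncated by moving the lost mass to the diagonal, which preserves (\ref{H}). The resolvent entries of the truncations converge for $|\la|>1$, and Vitali's theorem gives a form of part (a) which needs neither recurrence nor discrete spectrum.

\begin{corollary}
If a stochastic matrix on $\{0,1,\dots\}$ satisfies (\ref{H}), then each function $\sum_{t\ge0}P^t(i,j)\la^{-t-1}$ continues analytically from $|\la|>1$ to all non-real $\la$ with $\re\la>1-x_0$.
\end{corollary}

\section{Bounds on the rate of convergence}

We return to the chain $X(t)$ under (A) and (B), first with $N<\infty$. Constants now depend only on $R,L,m,q$. Let $\pi(t)$ be the periodic limiting regime. Let $\zeta_1,\dots,\zeta_N$ be the Floquet multipliers of (\ref{red}), arranged by non-increasing modulus. For every $s$ they are the eigenvalues of $P(s,s+1)$ other than $1$. The exact rate of convergence to $\pi(t)$ is $\gamma=-\log|\zeta_1|$.

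Fix $s$ and put $P=P(s,s+m)=P(s,s+1)^m$. During one period, the probability of no jump is at least $e^{-L}$, and the probability of exactly one prescribed jump $i\to j$ is at least $e^{-L}\bar q_{ij}$. So the first line of (\ref{H}) holds with $\kappa=e^{-mL}\min(1,q)^m$. The number of jumps in $m$ periods is dominated by a Poisson variable with mean $mL$, and Markov's inequality gives
$$P(i,j)\le\exp\left(mL(2/\kappa)^R\right)(\kappa/2)^{|i-j|}.$$
Thus (\ref{H}) holds with $\theta=1/2$, uniformly in $s$ and $N$.

By Gershgorin's theorem, $|\zeta_k-e^{-L}|\le1-e^{-L}$. This disc touches the unit circle only at $1$. So we can fix $\beta_0>0$ such that every point $\zeta$ of the disc with $|\zeta|\ge e^{-\beta_0}$ satisfies $m|\arg\zeta|<1$ and $\re\zeta^m\ge1-x_0$, and such that $1-e^{-m\beta_0}\le x_0$.

Let $|\zeta_k|\ge e^{-\beta_0}$. By Theorem~\ref{main}(a), the numbers $\zeta_1^m,\dots,\zeta_k^m$ are real simple eigenvalues of $P$. Hence $\zeta_1,\dots,\zeta_k$ are positive and simple, and $z_k=1-\zeta_k^m$. If $u(t)$ is a non-zero real solution of (\ref{red}) with $u(t+1)=\zeta_ku(t)$, then $u(s)$ is the vector of tails of a left eigenvector of $P$. So it has exactly $k-1$ sign changes, for every $s$.

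In particular, if $\gamma\le\beta_0$, then by continuity the first Floquet solution can be chosen so that
\begin{equation}
u_n(t)>0,\qquad u_{n\pm1}(t)\le C_0u_n(t)\qquad\text{for all } n,t.\label{harnack}
\end{equation}
For positive $d_j$ put $y(t)=\sum_jd_ju_j(t)$. By (\ref{alpha}), $-y'/y=\sum_j\alpha_jd_ju_j/\sum_jd_ju_j$ is a weighted mean of the $\alpha_j(t)$. Its integral over $[0,1]$ is $\gamma$.

For $0<\beta\le\min(\gamma,\beta_0)$ we may apply Theorem~\ref{main}(d) with $s=0$ and $x=1-e^{-m\beta}$. The resulting bound extends from multiples of $m$ to all $t$, since $\|\vp(t)-\pi(t)\|$ does not increase.

Finally, $\gamma$ and $\re z_1$ have the same order. Indeed, if $\gamma\le\beta_0$, then $z_1=1-e^{-m\gamma}$. Otherwise $\beta_0<\gamma\le2L$ and $1-e^{-m\beta_0}\le\re z_1\le2$. By Theorem~\ref{main}(c), $\gamma$ has the order of $\nu_1$. Let $n_0$ be a median of $\pi=\pi(0)$, and
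$${\cal B}=\max\Big\{\max_{n>n_0}\sum_{i\ge n}\pi_i\sum_{k=n_0+1}^n\frac1{\pi_k},\ \ \max_{n<n_0}\sum_{i\le n}\pi_i\sum_{k=n+1}^{n_0}\frac1{\pi_k}\Big\}.$$
Hardy's inequality for birth-death processes states that $1/(4{\cal B})\le\nu_1\le2/{\cal B}$, see \cite{Miclo,CS}. This completes the proof of the next theorem.

\begin{theorem}\label{finite}
Let $N<\infty$ and let (A), (B) hold. There are $\beta_0,c,C>0$, depending only on $R,L,m,q$, with the following properties.
\begin{enumerate}[(a)]
\item If $|\zeta_k|\ge e^{-\beta_0}$, then $\zeta_k$ is positive and simple, and the corresponding Floquet solution of (\ref{red}) has exactly $k-1$ sign changes at every instant.
\item If $\gamma\le\beta_0$, then for all positive $d_1,\dots,d_N$,
\begin{equation}
\int_0^1\min_j\alpha_j(t)\,dt\le\gamma\le\int_0^1\max_j\alpha_j(t)\,dt.\label{twosided}
\end{equation}
In all cases $\gamma\ge\min\left(\beta_0,\int_0^1\min_j\alpha_j(t)\,dt\right)$.
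\item If $X(0)=i$ and $0<\beta\le\min(\gamma,\beta_0)$, then
\begin{equation}
\|\vp(t)-\pi(t)\|\le\frac{C}{\pi_i(0)}\sqrt{1+\beta t}\;e^{-\beta t},\qquad t\ge0.\label{bound}
\end{equation}
\item $c/{\cal B}\le\gamma\le C/{\cal B}$.
\end{enumerate}
\end{theorem}

\medskip

Now let $N=\infty$. Let $V\ge0$ be strictly increasing with $V_i\to\infty$, and let $\alpha(t)$ be $1$-periodic and integrable over a period, with $\bar\alpha>0$. Put $\psi(t)=Q(t)V+\alpha(t)V$. We prove (\ref{bound}) under two conditions, required for almost all $t$.
\begin{enumerate}[(V1)]
\item $\psi_i(t)\le C_1$ for all $i$, with a constant $C_1$.
\item $l\psi(t)\le0$ for every $l$ with zero sum and $\sum_i|l_i|V_i<\infty$ whose tails satisfy $0\le u_{n\pm1}\le C_0u_n$.
\end{enumerate}
From here on, $C_0$, $\beta_0$ and $C$ are the constants of (\ref{harnack}) and Theorem~\ref{finite} for the parameters $R$, $L+1$, $m(R+1)$, $\min(q,1)$.

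For $S>mR$ define a chain on $\{0,\dots,S\}$ as follows. Redirect all jumps beyond $S$ to $S$, and add transitions $i\to i-1$ of intensity $1$ for $i>S-mR$. This chain satisfies (A) and (B) with the parameters just listed. Indeed, a path in (B) which used to leave the interval now reaches $S$, and its end point can be reached from $S$ by at most $mR$ added transitions. We mark the objects of this chain by the index $S$. Since jumps and intensities are bounded, each row of $P_S(0,t)$ converges in $l_1$ to that of $P(0,t)$. Since $V$ increases, $Q_S(t)V\le Q(t)V$, and (V1) gives
\begin{equation}
P_S(0,1)V\le e^{-\bar\alpha}V+C_2\label{drift}
\end{equation}
with $C_2$ independent of $S$.

Put $\beta=\min(\bar\alpha,\beta_0)$. We claim that $\liminf\gamma_S\ge\beta$. Suppose that $\gamma_S\to\gamma'<\beta$ along a subsequence. Let $l^S$ be the left eigenvector of $P_S(0,1)$ for $e^{-\gamma_S}$, with $\|l^S\|=1$ and positive tails. By (\ref{drift}),
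$$\left(e^{-\gamma_S}-e^{-\bar\alpha}\right)\sum_i|l^S_i|V_i\le C_2.$$
So a further subsequence converges in $l_1$ to a vector $l$ with zero sum, $\|l\|=1$ and $\sum_i|l_i|V_i<\infty$. Put $l(t)=lP(0,t)$. Then $l(1)=e^{-\gamma'}l$, and by (\ref{harnack}) the tails of $l(t)$ satisfy the inequalities in (V2).

By (V1), $\sum_j|q_{ij}(t)|V_j\le(2L+|\alpha(t)|)V_i+C_1$. So the forward system holds in the space $l_1$ with weights $1+V_i$, and $y(t)=l(t)V$ is absolutely continuous. By (V2),
$$y'(t)=l(t)\psi(t)-\alpha(t)y(t)\le-\alpha(t)y(t).$$
Also $y(0)>0$ by (\ref{parts}). Hence $e^{-\gamma'}\le e^{-\bar\alpha}$, a contradiction which proves the claim.

By (\ref{drift}), $\pi_S(0)V\le C_2/(1-e^{-\bar\alpha})$. So a subsequence of $\pi_S(0)$ converges in $l_1$ to an invariant distribution $\pi(0)$ of $P(0,1)$, which is positive by (B). Put $\pi(t)=\pi(0)P(0,t)$. We apply (\ref{bound}) to the truncated chain with the exponent $\min(\gamma_S,\beta)$ and let $S\to\infty$. This gives (\ref{bound}) for $X(t)$. Averaging over the initial state, with dominated convergence, shows that $\|\vp(t)-\pi(t)\|\to0$ for every initial distribution, so that $X(t)$ is weakly ergodic.

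Now take $V_j=d_1+\dots+d_j$ with positive $d_j$, and $\alpha(t)=\inf_j\alpha_j(t)$. By (\ref{alpha}), $\psi_i(t)$ does not increase in $i$. So $\psi_i(t)\le\psi_0(t)\le LV_R$, which is (V1), and (V2) follows from (\ref{parts}). This proves the countable version.

\begin{theorem}\label{countable}
Let $N=\infty$ and let (A), (B) hold. Let $d_j>0$ and $\sum_jd_j=\infty$. Suppose that $\alpha(t)=\inf_j\alpha_j(t)$ is integrable over a period and $\bar\alpha>0$. Then $X(t)$ is weakly ergodic, it has a periodic limiting regime $\pi(t)$, and (\ref{bound}) holds for every initial state $i$ with $\beta=\min(\bar\alpha,\beta_0)$. The constants $\beta_0$ and $C$ depend only on $R,L,m,q$.
\end{theorem}

\medskip

As an application, consider the countable queue of class (iv). For $\sigma>0$ take $V_i=e^{\sigma i}$ and
$$\alpha(t)=\sum_{k=1}^R\left[a_k(t)\left(1-e^{k\sigma}\right)+b_k(t)\left(1-e^{-k\sigma}\right)\right].$$
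Then $\psi_i(t)=V_i\sum_{k>i}b_k(t)(1-e^{-k\sigma})$, which is bounded, so (V1) holds. For $l$ as in (V2) and $k\le R$, taking $C_0\ge1$, we have
$$\sum_{i<k}l_iV_i=\sum_{1\le j<k}u_j(V_j-V_{j-1})-u_kV_{k-1}\le u_k\left(C_0^R(e^{R\sigma}-1)-1\right).$$
So (V2) holds for small $\sigma$. As a function of $\sigma\ge0$, the mean $\bar\alpha$ vanishes at $0$, has there the derivative $\epsilon=\sum_kk(\bar b_k-\bar a_k)$, and has second derivative at most $-q$. If $\epsilon>0$, its maximum is therefore positive, is attained at some $\sigma\le\epsilon/q$, and is at most $\epsilon^2/(2q)$. For small $\epsilon$ this is below $\beta_0$, and we obtain an explicit exponent in heavy traffic.

\begin{corollary}
Let a countable queue of class (iv) satisfy (A) and (B). There is $\epsilon_0=\epsilon_0(R,L,m,q)>0$ such that, if $0<\sum_kk(\bar b_k-\bar a_k)\le\epsilon_0$, then (\ref{bound}) holds with
$$\beta=\max_{\sigma>0}\sum_{k=1}^R\left[\bar a_k\left(1-e^{k\sigma}\right)+\bar b_k\left(1-e^{-k\sigma}\right)\right].$$
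\end{corollary}

For single arrivals and services this is the classical exponent $(\bar b_1^{1/2}-\bar a_1^{1/2})^2$. No ordering of the intensities $b_k(t)$ is needed.

\begin{remark}\label{counter}
The threshold $\beta_0$ cannot be removed, even if suitable weights exist for every sign pattern. In particular, Theorem 1 of \cite{ZSS} does not hold as stated there.
\end{remark}

To see this, let single customers arrive with intensity $1$, and let groups of exactly $R\ge6$ customers be served with intensity $\mu$. By (\ref{alpha}),
$$\alpha_j=1-\frac{d_{j+1}}{d_j}+\begin{cases}0,&j<R,\\ \mu(d_1+\dots+d_R)/d_R,&j=R,\\ \mu(1-d_{j-R}/d_j),&j>R.\end{cases}$$
Prescribe the signs of the $d_j$ arbitrarily, and put $|d_1|=1$. For $j<R$ put $|d_{j+1}|=|d_j|/4$ if the two signs agree, and $|d_{j+1}|=4^R|d_j|$ otherwise. For $j>R$ put $|d_j|=2^j\max_{k\le R}|d_k|$.

Then $\alpha_j\ge3/4$ for $j<R$. Let $d_r$ be the first term of the last run of equal signs among $d_1,\dots,d_R$. We have $\sum_{j<r}|d_j|\le|d_r|/12$ and $|d_r|\ge|d_R|$, so $(d_1+\dots+d_R)/d_R\ge1/2$. Also $|d_{j-R}/d_j|\le1/2$ for $j>R$. The ratios of neighbouring weights are bounded, and the $|d_j|$ are bounded below, in terms of $R$ only. So for large $\mu$ all $\alpha_j\ge3/4$, for every sign pattern. The same holds for every finite section of $B^*$, where only the last term $d_{j+1}/d_j$ is dropped.

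On the other hand, let $\omega$ be the $R$-th root of unity with the smallest positive argument. Services do not change $\omega^{X(t)}$, so ${\sf E}\,\omega^{X(t)}=\omega^{X(0)}e^{(\omega-1)t}$. For the initial states $0$ and $1$ this gives
$$\|\vp^*(t)-\vp^{**}(t)\|\ge|1-\omega|\,e^{-(1-\re\omega)t}\ge|1-\omega|\,e^{-t/2},$$
which rules out the exponent $3/4$. The argument in \cite{ZSS} passes from one weighted norm to another at each sign change, and each passage may cost a constant factor.

\begin{remark}
Assumption (B) cannot be replaced by irreducibility.
\end{remark}

Indeed, let a chain on $\{0,\dots,N\}$ run through the cycle $0\to2\to4\to\dots\to5\to3\to1\to0$ with unit intensities. It satisfies (A) with $R=2$ and $L=1$. The eigenvalues of $Q$ are the numbers $\omega-1$ with $\omega^{N+1}=1$, and non-real ones approach $0$ as $N\to\infty$.

\end{document}
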